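\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Tight Bound of $859/636$ for Deterministic\\
Max-Min Bounded Space Bin Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bin packing problem asks for a partition of given items into as few unit-capacity bins as possible. A max-min algorithm sorts the items and then always packs the largest or the smallest remaining one. It sees only these two items and is not told how many items there are. Fujiwara, Atsumi, and Yamamoto showed that Zhu's max-min algorithm $MM$, which keeps one bin open, has asymptotic approximation ratio at most $3/2$. They gave lower bounds of $5/4$ for one open bin and $7/6$ for a constant number of open bins, and conjectured that $MM$ is best possible with one open bin. We prove that the ratio of $MM$ is exactly $859/636\approx1.3506$, and that no deterministic max-min algorithm with a constant number of open bins has a smaller ratio. This confirms the conjecture. When a bin may hold at most three items, we prove the corresponding statements with the ratio $4/3$.
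\end{abstract}

\section{Introduction}

An instance of the bin packing problem is a sequence of items with sizes in $(0,1]$, which have to be placed into the fewest possible bins of capacity one. The problem is NP-hard~\cite{GJ79}, and the worst-case behavior of simple packing rules has been studied since the early 1970s~\cite{Joh73}.

One such rule is algorithm $MM$ of Zhu~\cite{Zhu16}. It sorts the items in non-increasing order and fills one bin at a time. If the head (the largest item) of the remaining sequence fits in the current bin, $MM$ packs it there. Otherwise, if the tail (the smallest item) fits, $MM$ packs the tail. If neither fits, $MM$ closes the bin and starts a new one.

Fujiwara, Atsumi, and Yamamoto~\cite{FAY25} studied $MM$ as a member of two classes of algorithms. A \emph{max-min} algorithm works on the sorted sequence, sees only the current head and tail, and packs one of them in each step. A \emph{$B$-bounded space} algorithm never has more than $B$ \emph{open} bins, that is, non-empty bins that may still receive items. It is called a \emph{bounded space} algorithm if the constant $B$ is left unspecified. Thus $MM$ is a max-min 1-bounded space algorithm.

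We write $ALG(I)$ for the number of bins that an algorithm $ALG$ uses on an item sequence $I$, and $OPT(I)$ for the least possible number. The \emph{asymptotic approximation ratio} of $ALG$ is
\[
R_{ALG}=\lim_{m\to\infty}\sup\Bigl\{\frac{ALG(I)}{OPT(I)}\;\Big|\;OPT(I)\ge m\Bigr\}.
\]
Besides this \emph{classic} problem we consider the \emph{$k$-cardinality constrained} problem, in which a bin may hold at most $k$ items. There the optimum is denoted by $OPT_k(I)$ and replaces $OPT(I)$ in the ratio. Algorithm $MM_k$~\cite{FAY25} acts like $MM$, but also closes a bin once it holds $k$ items.

\begin{table}[t]
\centering
\caption{The best asymptotic approximation ratio attainable by deterministic max-min algorithms.}
\label{tab:results}
\medskip
\begin{tabular}{c|c|cc|c}
problem & space & lower~\cite{FAY25} & upper~\cite{FAY25} & this paper (tight)\\
\hline\hline
classic & 1-bounded & $5/4$ & $3/2$ & $859/636$\\
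 & bounded & $7/6$ & $3/2$ & $859/636$\\
\hline
$k=3$ & 1-bounded & $4/3$ & $3/2$ & $4/3$\\
 & bounded & $16/15$ & $3/2$ & $4/3$
\end{tabular}
\end{table}

\subsection{Our Contribution}

Fujiwara et al.\ conjectured that $MM$ and $MM_k$ are best possible among max-min 1-bounded space algorithms. They also asked whether a max-min algorithm gains from having a larger constant number of open bins. We settle both questions for the classic problem and for $k=3$ (see Table~\ref{tab:results}).

(I)~For the classic problem we prove $MM(I)\le\frac{859}{636}\cdot OPT(I)+10$ for every $I$ (Theorem~\ref{thm:upper}). We also prove $R_{ALG}\ge\frac{859}{636}$ for every deterministic max-min bounded space algorithm (Theorem~\ref{thm:lower}). Hence
\[
R_{MM}=\frac{859}{636}\approx1.3506,
\]
and no constant number of additional open bins improves this ratio.

The upper bound is proved with weights. The main new point is that the weight of an item depends on when $MM$ packs it, and not only on its size. During the run, both the tail and the room beside a head larger than $\frac12$ can only grow. This limits which small items an optimal packing can put beside a large item that $MM$ packed early.

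(II)~For the 3-cardinality constrained problem we prove $R_{MM_3}\le\frac43$ (Theorem~\ref{thm:upper3}). We also extend the known lower bound of $\frac43$ from 1-bounded space to all deterministic max-min bounded space algorithms (Theorem~\ref{thm:lower3}).

Our lower bounds build the input in response to the algorithm. They rely on the fact that a max-min algorithm knows neither the items between head and tail nor their number. The same model is used in~\cite[Theorem~4]{FAY25}. In contrast, the lower bounds $\frac54$, $\frac76$, and $\frac43$ of that paper come from fixed inputs and do not need this restriction.

\subsection{Previous Results}

(I)~Zhu~\cite{Zhu16} evaluated $MM$ experimentally. To our knowledge, the best earlier worst-case bounds for $MM$ and for max-min bounded space algorithms are those of~\cite{FAY25} in Table~\ref{tab:results}. If only the head may be packed, the best ratio in bounded space is about $1.691$. It is attained by Next Fit Decreasing~\cite{BC81}, and the matching lower bound is in~\cite{FAY25}. Lee and Lee~\cite{LL85} had obtained the same value for online bounded space algorithms. Without a bound on space, the best ratio of a max-min algorithm lies between $\frac{16}{15}$~\cite{FAY25} and the ratio $\frac{11}{9}$ of First Fit Decreasing~\cite{Joh73}.

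We use several known ideas. Weight functions are the standard tool for upper bounds~\cite{Joh73,BC81,LL85}, and writing a weight as a scaled size plus a bonus is familiar from First Fit and Best Fit (see~\cite{Sga14}). Long runs of equal items are the usual way to exploit bounded space~\cite{LL85}. From~\cite{FAY25} we take the separate treatment of large items that are packed alone, the geometrically decreasing perturbation of sizes, and the idea of suspending a max-min algorithm before the middle of the input is fixed.

(II)~For the $k$-cardinality constrained problem, Epstein~\cite{Eps06} determined the best ratio $\lambda_k$ of online bounded space algorithms; for example, $\lambda_3=\frac{11}{6}$. Fujiwara et al.~\cite{FAY25} showed that $MM_2$ always finds an optimal packing and that $R_{MM_k}\le\lambda_k-\frac1k$ for $k\ge3$. Their bounds for $k=3$ appear in Table~\ref{tab:results}.

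\section{The Classic Bin Packing Problem}

Item sequences are written in sorted order, $I=(a_1,\dots,a_n)$ with $a_1\ge\dots\ge a_n$. As in~\cite{FAY25}, items with sizes in $(\frac12,1]$, $(\frac13,\frac12]$, and $(0,\frac13]$ are of \emph{class} 1, 2, and 3, respectively. Bins are numbered in the order in which they are opened.

All algorithms in this paper are deterministic. A decision of a max-min algorithm may depend on the current head and tail and on everything it has seen and done before, but on nothing else. We put no limit on its running time or memory. An item is called a \emph{head item} or a \emph{tail item} according to the end from which it is packed. The item that $MM$ packs last is a head item.

The following outline shows where the constant comes from. Take 318 full bins:
\[
33\times\bigl\{\tfrac12,\tfrac13,\tfrac18,\tfrac1{24}\bigr\},\qquad
190\times\bigl\{\tfrac12,\tfrac13,\tfrac16\bigr\},\qquad
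95\times\bigl\{\tfrac13,\tfrac13,\tfrac14,\tfrac1{12}\bigr\}.
\]
After a suitable perturbation, a head of size about $\frac12$ leaves room for only $11$, $5$, $3$, $2$, or $1$ tails of size about $\frac1{24}$, $\frac1{12}$, $\frac18$, $\frac16$, or $\frac14$, respectively. The small items then use up all $3+19+11+95+95=223$ large items. The 413 items of size just above $\frac13$ are left to be packed in pairs, which gives $223+\frac{413}{2}=\frac{859}{2}$ bins in place of 318. Section~\ref{sec:upper} shows that nothing worse can happen to $MM$, and Section~\ref{sec:lower} turns the outline into a lower bound.

\subsection{An Upper Bound for Algorithm $MM$}
\label{sec:upper}

Consider a bin of $MM$ other than the last. Its \emph{gap} $g$ is one minus the total size of its head items. Let $j$ be the number of its tail items, and let $\tau$ be the size of the tail when the bin is closed. The tail items of the bin have size at most $\tau$ each, and more than $g-\tau$ in total. Therefore
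\begin{equation}
\text{every item in a later bin has size at least }\tau,
\quad\text{and}\quad \tau>\frac{g}{j+1}.
\label{eq:later}
\end{equation}
The same is true of every bin of $MM_3$ that is closed with fewer than three items.

We first remove the class~1 items that are packed alone, by the argument behind~\cite[Lemma~1]{FAY25}.

\begin{lemma}
\label{lem:sole}
For every $I$ there are an integer $p\ge0$ and a subsequence $I'$ such that $MM(I)=p+MM(I')$, $OPT(I)\ge p+OPT(I')$, and the packing of $I'$ by $MM$ has the following property.
\begin{quote}
{\rm(A)} No bin other than the last consists of a single class~1 item.
\end{quote}
The same holds for $MM_3$ and $OPT_3$.
\end{lemma}
\begin{proof}
If (A) holds for $I$, take $p=0$. Otherwise let bin $p$ be the latest bin that violates (A), and let $I'$ consist of the items in later bins. Bins $1,\dots,p$ contain the class~1 items $a_1,\dots,a_p$, respectively. By~(\ref{eq:later}) with $j=0$, every item of $I'$ is larger than $1-a_p$. So in any packing, $a_1,\dots,a_p$ occupy $p$ bins that contain no item of $I'$. The run on $I'$ coincides with the run on $I$ after bin $p$.
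\end{proof}

Until the proof of Theorem~\ref{thm:upper} we assume (A) and also the following.
\begin{quote}
(B) Every head item is larger than $\frac14$.
\end{quote}

\subsubsection{Ranks and Weights}

For $i=1,2,3$, a bin has \emph{type} $i$ if it is not the last bin and all its head items are of class~$i$. Such a bin has exactly $i$ head items: more do not fit, and with fewer the next head would have fit. At most two bins have head items of different classes, so at most three bins have no type.

A bin of type~1 is \emph{wide} if $g>\frac13$. The gaps of the wide bins are less than $\frac12$ and are non-decreasing in the order of the bins. Let $q_2$ be the first wide bin with $j\le2$, and let $q_3$ be the first wide bin with $j=1$. If such a bin does not exist, the index is $\infty$. Note that $q_2\le q_3$.

The following bins are \emph{special}: the bins without a type, the bins $q_2$ and $q_3$, and any bin with $\tau>\frac1{24}$ that has a tail item of size at most $\frac1{24}$. By~(\ref{eq:later}) there is at most one bin of the last kind, so at most six bins are special. All other bins are \emph{regular}.

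A regular bin has \emph{rank}~3 if it is wide and later than $q_3$. It has rank~2 if it is wide and lies between $q_2$ and $q_3$. All other regular bins, wide or not, have rank~1. A tail item of a regular bin has the rank of its bin.

\begin{lemma}
\label{lem:rank}
{\rm(a)} A wide bin of rank $r$ has $j\ge4-r$.
{\rm(b)} Tail items of ranks 2 and 3 are larger than $\frac19$.
{\rm(c)} If some wide bin of rank~1 has gap $g$, then tail items of rank~2 are larger than $\frac g3$, and tail items of rank~3 are larger than $\frac g2$.
\end{lemma}
\begin{proof}
Part (a) follows from (A) and the choice of $q_2$ and $q_3$. For (b) and (c), apply~(\ref{eq:later}) to the bins $q_2$ and $q_3$. Their gaps exceed $\frac13$ and are at least the gap of any wide bin of rank~1.
\end{proof}

We scale the weights so that one bin corresponds to 636. Define $\alpha(x)=\min\{\max\{120x-5,0\},10\}$ and
\[
\beta(x)=
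\begin{cases}
0, & 0\le x\le\frac1{24};\\
72x-3, & \frac1{24}\le x\le\frac1{12};\\
240x-17, & \frac1{12}\le x\le\frac1{10};\\
120x-5, & \frac1{10}\le x\le\frac18;\\
10, & \frac18\le x.
\end{cases}
\]
Both functions are continuous and non-decreasing, and $\beta(x)\le\alpha(x)\le80x$. A tail item of rank $r$ and size $x$ gets the weight $w_r(x)$, where
\begin{gather*}
w_1(x)=360x+\beta(x),\qquad w_2(x)=570x,\\
w_3(x)=\min\bigl\{\max\{570x,\,1140x-95\},\,190\bigr\}.
\end{gather*}
These functions are non-decreasing. We have $w_1\le w_2$ everywhere and $w_2\le w_3$ on $[0,\frac13]$. Moreover, for every $r$,
\begin{equation}
w_r(x)\le570x\ \text{ for }x\le\tfrac16,
\qquad
w_r(x)\le760x\ \text{ for all }x.
\label{eq:density}
\end{equation}
The \emph{discount} of a regular bin is
\[
D=
\begin{cases}
360g-25+\alpha(g-\frac13), & \text{if it is wide and has rank 1};\\
570g-95, & \text{if it is wide and has rank 2 or 3};\\
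45, & \text{if it is not wide, $g>\frac14$, and $j\ge1$};\\
0, & \text{otherwise.}
\end{cases}
\]
With $y=g-\frac13$, the first two values equal $95+360y+\alpha(y)$ and $95+570y$. In particular, the second is at least the first.

Each head item of a regular bin of type $i$ gets the weight $(636-D)/i$. A bin of type~3 has $g<\frac14$ and $D=0$, so its head items weigh 212. Items in special bins get the weight~0. All weights are non-negative.

\subsubsection{The Weight of the Bins of $MM$}

The next lemma says that the tail items pay for the discounts, up to a bounded total error.

\begin{lemma}
\label{lem:alg}
The total weight of all items is at least $636\,(MM(I)-10)$.
\end{lemma}
\begin{proof}
Consider a regular bin of rank $r$ with $D>0$. It has $j\ge1$. Put $\sigma=g/(j+1)$, so that $\sigma<\frac14$.

(I)~We first show that
\begin{equation}
j\,w_r(\sigma)\ge D.
\label{eq:nominal}
\end{equation}
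If the bin is not wide, then $j\,w_1(\sigma)\ge360j\sigma\ge180g>45$. If $r\ge2$ and $j\ge2$, then $\sigma<\frac16$ and $j\,w_r(\sigma)=570j\sigma\ge380g\ge570g-95$. If $r=3$ and $j=1$, then $\frac16<\sigma<\frac14$ and $w_3(\sigma)=570g-95$.

By Lemma~\ref{lem:rank}(a), the remaining case is a wide bin of rank~1 with $j\ge3$. Since $j\sigma=g-\sigma$, inequality~(\ref{eq:nominal}) now reads
\[
j\,\beta(\sigma)-360\sigma+25\ \ge\ \alpha\bigl((j+1)\sigma-\tfrac13\bigr).
\]
As $\frac13<(j+1)\sigma<\frac12$, the following table covers all possibilities.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
j & \text{range of }\sigma & \text{left side} & \text{right side}\\
\hline
\ge5 & (0,\frac1{24}] & 25-360\sigma\ge10 & \le10\\
\ge5 & [\frac1{24},\frac1{12}) & \ge5(72\sigma-3)-360\sigma+25=10 & \le10\\
4 & (\frac1{15},\frac1{12}] & 13-72\sigma\ge7 & \le\alpha(\frac1{12})=5\\
4 & [\frac1{12},\frac1{10}) & 600\sigma-43 & \le600\sigma-45\\
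3 & (\frac1{12},\frac1{10}] & 360\sigma-26\ge4 & \le\alpha(\frac1{15})=3\\
3 & [\frac1{10},\frac18) & 10 & \le10
\end{array}
\]

(II)~We now compare $D$ with the actual weight of the tail items of the bin. If $\tau\le\frac1{24}$, then $r=1$ by Lemma~\ref{lem:rank}(b), and the tail items weigh at least $360(g-\tau)\ge360g-15\ge D$.

Suppose that $\tau>\frac1{24}$, and let $x$ be the size of the smallest tail item in the bin. Since the bin is regular, $x>\frac1{24}$, and so $j\le11$. If $r\ge2$, then $x>\frac19$, and so $j\le4$. By~(\ref{eq:nominal}), the weight of the tail items can fall short of $D$ only if $x<\sigma$, and then by at most $j\,(w_r(\sigma)-w_r(x))$.

By~(\ref{eq:later}), all items in later bins are larger than $\sigma$. Hence the intervals $(x,\sigma)$ of the bins with a shortfall are pairwise disjoint subintervals of $(0,\frac14)$. Summing separately for each rank, we find that the total shortfall is at most
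\[
11\,w_1(\tfrac14)+4\,w_2(\tfrac14)+4\,w_3(\tfrac14)=1100+570+760<4\cdot636.
\]
The head items of a regular bin weigh $636-D$ together, and at least $MM(I)-6$ bins are regular. The lemma follows.
\end{proof}

\subsubsection{The Weight of an Arbitrary Bin}

We begin with sets that contain only tail items.

\begin{lemma}
\label{lem:tails}
Let $P$ be a set of tail items of regular bins with total size at most $y$.
\begin{itemize}
\item[{\rm(a)}] If $y\le\frac16$ and all items of $P$ have rank~1, then $P$ weighs at most $360y+\alpha(y)$.
\item[{\rm(b)}] If $y\le\frac1{12}$, then $P$ weighs at most $33$. If $\frac1{12}\le y\le\frac19$, then $P$ weighs at most $600y-17$.
\item[{\rm(c)}] If $y\le\frac13$, then $P$ weighs at most $223$.
\end{itemize}
\end{lemma}
\begin{proof}
(a)~It suffices to bound the sum of the values of $\beta$ by $\alpha(y)$. Only items larger than $\frac1{24}$ contribute. If there is at most one of them, the sum is at most $\beta(y)\le\alpha(y)$. Otherwise we use that each such item, of size $x$, contributes at most $120x-5$. The sum is then at most $120y-10\le\min\{120y-5,10\}=\alpha(y)$.

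(b)~All items of $P$ have rank~1 by Lemma~\ref{lem:rank}(b). The function $\varphi(x)=\max\{360x,\,432x-3,\,600x-17\}$ is at least $w_1(x)$. It is increasing and convex with $\varphi(0)=0$, and hence superadditive. So $P$ weighs at most $\varphi(y)$. Finally, $\varphi(\frac1{12})=33$, and $\varphi(y)=600y-17$ for $y\ge\frac1{12}$.

(c)~If no item of $P$ is larger than $\frac16$, then $P$ weighs at most $190$ by~(\ref{eq:density}). Otherwise $P$ has an item of size $\frac13-z$ with $0\le z<\frac16$. This item weighs at most $w_3(\frac13-z)=\min\{190,\,285-1140z\}$, and the other items have total size at most $z$. By (b) and~(\ref{eq:density}), the weight of $P$ is at most
\[
\begin{cases}
190+33=223, & z\le\frac1{12};\\
285-1140z+600z-17=268-540z<223, & \frac1{12}<z\le\frac19;\\
285-1140z+570z=285-570z<222, & \frac19<z<\frac16.
\end{cases}
\]
This proves (c).
\end{proof}

\begin{lemma}
\label{lem:opt}
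Every set $X$ of items with total size at most one weighs at most $859$.
\end{lemma}
\begin{proof}
We may assume that all items of $X$ come from regular bins. Recall that a class~2 head item weighs at most 318, and that a class~3 head item weighs 212 and is larger than $\frac14$.

(i)~Suppose that $X$ contains a class~1 head item. Let $g$ and $D$ be the gap and the discount of its bin. The item weighs $636-D$. The other items of $X$ have total size at most $g<\frac12$, so at most one of them is a head item.

(i-a)~Let $g\le\frac13$. If there is no other head item, then $X$ weighs at most $636+223=859$ by Lemma~\ref{lem:tails}(c). Otherwise the other head item is of class~3. Then $g>\frac14$, and (A) gives $D=45$. The tail items have total size less than $\frac1{12}$, so $X$ weighs at most $591+212+33=836$.

(i-b)~Let $g>\frac13$, and suppose that there is no other head item. By~(\ref{eq:density}), $X$ weighs at most
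\[
636-D+760g\le661+400g-\alpha(g-\tfrac13).
\]
The right side increases with $g$, because the slope of $\alpha$ is at most 120. Its value at $g=\frac12$ is 851.

(i-c)~Let $g>\frac13$, and let the other head item be of class~2. The tail items have total size less than $y=g-\frac13$, and $y<\frac g3<\frac16$. If the bin has rank~1, then all these tail items have rank~1 by Lemma~\ref{lem:rank}(c). By Lemma~\ref{lem:tails}(a) they weigh at most $360y+\alpha(y)=D-95$. If the bin has rank 2 or 3, they weigh at most $570y=D-95$ by~(\ref{eq:density}). In both cases $X$ weighs at most $636+318-95=859$.

(i-d)~Let $g>\frac13$, and let the other head item be of class~3. The tail items have total size less than $g-\frac14<\frac g2$. If the bin has rank~1, then none of them has rank~3 by Lemma~\ref{lem:rank}(c), so they weigh at most $570(g-\frac14)\le360g-25\le D$. Otherwise they weigh at most $760(g-\frac14)\le570g-95=D$. Thus $X$ weighs at most $636+212=848$.

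(ii)~Suppose that $X$ contains two class~2 head items $a_u$ and $a_v$, where $u<v$. The other items have total size less than $\frac13$. If they are all tail items, then $X$ weighs at most $636+223=859$.

Otherwise they consist of one class~3 head item, of size $d$, and tail items of total size less than $\frac1{12}$. Consider the bin of $MM$ that contains $a_v$. Its other head item is $a_{v-1}$ or $a_{v+1}$, which is no larger than $a_u$. So its gap is at least $1-a_u-a_v\ge d>\frac14$. The item of size $d$ lies in a later bin, so~(\ref{eq:later}) excludes $j=0$. Hence the bin has discount 45, and $X$ weighs at most $318+\frac{591}{2}+212+33<859$.

(iii)~Suppose that $X$ contains no class~1 head item, exactly one class~2 head item, and $s$ class~3 head items. Then $s\le2$. We apply~(\ref{eq:density}). For $s=2$ the weight is at most $318+424+570\cdot\frac16=837$. For $s\le1$ it is at most $318+212s+760(\frac23-\frac s4)<847$.

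(iv)~If $X$ contains no head item of class 1 or 2, then every item of $X$ weighs at most 848 times its size.
\end{proof}

Combining the lemmas gives $R_{MM}\le\frac{859}{636}$.

\begin{theorem}
\label{thm:upper}
Every item sequence $I$ satisfies $MM(I)\le\frac{859}{636}\cdot OPT(I)+10$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sole} we may assume (A). If (B) fails, then the tail has size at most $\frac14$ throughout the run. Every bin but the last is then filled to more than $\frac34$, and $MM(I)\le\frac43\cdot OPT(I)+1$. If (B) holds, then Lemmas~\ref{lem:alg} and~\ref{lem:opt} give $636\,(MM(I)-10)\le859\cdot OPT(I)$.
\end{proof}

\subsection{A Matching Lower Bound for Max-Min Bounded Space Algorithms}
\label{sec:lower}

We first describe an adversary, which is used again in Section~\ref{sec:three}. Fix a max-min $B$-bounded space algorithm $ALG$ and positive integers $K$ and $Q$. Put $\delta_i=100^{-i}$ and $\eta=\delta_{Q+1}$.

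The small end of the input is fixed in advance. It consists of $Q$ \emph{blocks}, where block $i$ has $K$ items of size $t_i$ and $0<t_1\le\dots\le t_Q<\frac13$. Thus block~1 is the first to appear at the tail. \emph{Period} $i$ consists of the steps that begin with an item of block $i$ at the tail.

The large end is created during the run. The first head has size $\frac12+\delta_1$. Whenever $ALG$ packs the head in period $i$, the adversary creates a new head of size $\frac12+\delta_i$. These sizes are non-increasing, and every head packed in period $i$ has size at least $\frac12+\delta_i$. Let $h_i$ be the number of heads packed in period $i$.

The run is suspended as soon as one of two events occurs:
\begin{itemize}
\item $ALG$ has packed $10KQ$ heads (an \emph{early} suspension);
\item $ALG$ has packed the last item of block $Q$ (a \emph{normal} suspension).
\end{itemize}
Let $H$ be the number of heads packed by then. Exactly $H+1$ class~1 items have been created, and one of them is still unpacked. The adversary now completes the input $I$ by inserting a sorted \emph{middle part} between the two ends, with sizes in $[t_Q,\frac12+\eta]$. No decision made so far can depend on the middle part. Hence the run of $ALG$ on $I$ begins with exactly the steps described.

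\begin{lemma}
\label{lem:adversary}
{\rm(a)} After an early suspension, the middle part can be chosen so that $OPT(I)\ge10KQ$ and $ALG(I)\ge\frac{859}{636}\cdot OPT(I)-2B$. The same holds with $OPT_3$ in place of $OPT$.

{\rm(b)} Let $j_1,\dots,j_Q$ be positive integers. Suppose that a bin of $ALG$ can hold at most $3j_i$ items of block $i$, and at most $j_i$ of them if it also holds an item of size at least $\frac12+\delta_i$. After a normal suspension, put
\[
f_i=\max\Bigl\{\frac K{j_i}-h_i,\,0\Bigr\},\qquad F=\sum_{i=1}^Qf_i.
\]
Then, for any middle part, the final packing of $ALG$ has at least $\frac F3-2BQ$ bins that contain only block items.
\end{lemma}
\begin{proof}
(a)~Insert $H=10KQ$ items of size $\frac13+\eta$. Pairing them with class~1 items and packing everything else alone uses $11KQ+1$ bins. In the packing of $ALG$, at most $B+1$ class~1 items share a bin with a middle item, namely the unpacked one and those in bins open at the suspension. Each shares it with only one middle item. Hence
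\[
ALG(I)\ge H+1+\frac{H-B-1}{2}=15KQ+\frac{1-B}{2}\ge\frac{859}{636}(11KQ+1)-2B.
\]
The class~1 items alone need more than $10KQ$ bins.

(b)~Consider the bins that contain an item of block $i$. A bin among them that receives an item outside period $i$ is open at the beginning or at the end of that period, so there are at most $2B$ such bins. Of the others, at most $h_i$ contain a head packed in period $i$. The remaining bins, say $z_i$ of them, contain only items of block $i$. Therefore $K\le j_ih_i+3j_i(z_i+2B)$, which gives $z_i\ge\frac{f_i}3-2B$. Now sum over $i$.
\end{proof}

The next theorem yields $R_{ALG}\ge\frac{859}{636}$ for every constant $B$. It applies in particular to $MM$, so the coefficient in Theorem~\ref{thm:upper} is exact.

\begin{theorem}
\label{thm:lower}
Let $ALG$ be a deterministic max-min $B$-bounded space algorithm, and let $m$ be a positive integer. Then some item sequence $I$ satisfies $OPT(I)\ge m$ and
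\[
ALG(I)\ge\frac{859}{636}\cdot OPT(I)-7B\sqrt{OPT(I)}.
\]
\end{theorem}
\begin{proof}
Run the adversary with $K=330m$ and $Q=446m$, and put $M=Km$. The blocks form five consecutive groups.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c}
\text{group} & \text{number of blocks} & t_i & j_i & \text{sum of }K/j_i\\
\hline
1 & 33m & \frac1{24}-\frac{\delta_i}{13} & 11 & 3M\\
2 & 95m & \frac1{12}-\frac{\delta_i}{13} & 5 & 19M\\
3 & 33m & \frac18-\frac{\delta_i}{13} & 3 & 11M\\
4 & 190m & \frac16-\frac{\delta_i}{13} & 2 & 95M\\
5 & 95m & \frac14+\eta & 1 & 95M
\end{array}
\]
The sizes $t_i$ are non-decreasing. In every row $(j_i+1)t_i>\frac12-\delta_i$ and $(3j_i+1)t_i>1$, so the hypothesis of Lemma~\ref{lem:adversary}(b) holds. An early suspension is covered by Lemma~\ref{lem:adversary}(a), so assume a normal one. The last column sums to $223M$, and therefore
\begin{equation}
H\ge\sum_{i=1}^Q\min\Bigl\{h_i,\frac K{j_i}\Bigr\}=223M-F.
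\label{eq:H}
\end{equation}
Put $G=\lceil(F+K)/2\rceil$. The middle part consists of $C=H+1+2G+190M$ items of size $\frac13+\eta$.

(I)~We construct a packing of $I$ into $N=H+1+G+95M$ bins.

Pair each item of group~1 with its own item of group~3. A \emph{filler} is such a pair or a single item of group~4, so there are $223M$ fillers. The \emph{index} of a filler is the number of the block that contains its item of group 1 or 4. A filler of index $l$ has total size at most $\frac16-\frac{\delta_l}{13}$. If $i>l$, then $\delta_i+\eta\le\frac{\delta_l}{13}$. In this case the filler, a middle item, and an item of size $\frac12+\delta_i$ fit in one bin.

For each $i$, select $\min\{h_i,K/j_i\}$ of the $h_i$ class~1 items created in period $i$. Note that $K/j_i$ is an integer, and that $223M-F$ items are selected. We claim that, for every $i$, at least $\sum_{l\le i}K/j_l$ fillers have index at most $i$. Indeed, each block of group 1 or 4 adds $K$ fillers and adds less than $K$ to the sum. Throughout groups 2 and 3 there are $33M$ fillers and the sum is at most $33M$. Throughout group~5 there are $223M$ fillers and the sum is at most $223M$.

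Order the selected items by period and the fillers by index. Suppose that the $(s+K)$-th selected item, where $s\ge1$, was created in period $i$. By the claim, at least $s+K$ fillers have index at most $i$. At most $K$ of them have index exactly $i$, so the $s$-th filler has index less than $i$. We assign the $s$-th filler to this item. At most $F+K$ fillers remain unassigned. The packing uses three kinds of bins.
\begin{itemize}
\item There are $H+1$ bins with a class~1 item, a middle item, and the assigned filler if there is one.
\item There are $G$ bins with two middle items and at most two unassigned fillers.
\item There are $95M$ bins with two middle items, an item of group~5, and an item of group~2.
\end{itemize}
Bins of the last two kinds are feasible because $3\eta\le\frac{\delta_l}{13}$ for all $l\le Q$. Every item is packed, so $OPT(I)\le N$.

(II)~We count the bins of $ALG$. There are $H+1$ bins with a class~1 item, and at least $\frac F3-2BQ$ bins with only block items. As in the proof of Lemma~\ref{lem:adversary}(a), at most $B+1$ middle items share a bin with a class~1 item. The other middle items occupy at least $(C-B-1)/2$ further bins. Hence
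\[
ALG(I)+(2Q+1)B\ge\frac32H+1+\frac F3+G+95M.
\]
Using~(\ref{eq:H}) and $G\le(F+K+1)/2$, we obtain
\begin{align*}
636\bigl(ALG(I)+(2Q+1)B\bigr)-859N
&\ge95H+212F-223(G+95M+1)\\
&\ge\frac{11}{2}F-\frac{223}{2}(K+3)\\
&\ge-636K.
\end{align*}
Consequently,
\[
ALG(I)\ge\frac{859}{636}N-K-(2Q+1)B\ge\frac{859}{636}\cdot OPT(I)-1223Bm.
\]
Finally, $OPT(I)\ge C/2\ge95M>(177m)^2$ and $1223<7\cdot177$.
\end{proof}

\section{The 3-Cardinality Constrained Bin Packing Problem}
\label{sec:three}

In this section a bin holds at most three items. Classes, gaps, and types are defined as before.

\subsection{An Upper Bound for Algorithm $MM_3$}

Here it is enough to choose between two weight functions that depend only on size. We obtain $R_{MM_3}\le\frac43$.

\begin{theorem}
\label{thm:upper3}
Every item sequence $I$ satisfies $MM_3(I)\le\frac43\cdot OPT_3(I)+4$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sole} we may assume (A). Again at most three bins have no type. A bin of type $i$ has exactly $i$ head items, where for $i=3$ the cardinality constraint takes the place of (B). We use the following weights in the two cases below.
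\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccccc}
\text{size} & (0,\frac16] & (\frac16,\frac13] & (\frac13,\frac12] & (\frac12,\frac23) & [\frac23,1]\\
\hline
\text{case (i)} & 2&2&3&2&4\\
\text{case (ii)} & 1&2&3&4&5
\end{array}
\]
In either case a feasible bin weighs at most 8. If it has no class~1 item, it weighs at most $3+3+2$. Beside an item in $(\frac12,\frac23)$, there is room for at most two class~3 items, or for a class~2 item and an item below $\frac16$. Beside an item in $[\frac23,1]$, there are at most two class~3 items, at most one of which exceeds $\frac16$. The bound follows from the table. It remains to show that all but four bins of $MM_3$ weigh at least 6.

(i)~Suppose that some head item has size at most $\frac16$. Then the tail has size at most $\frac16$ throughout the run. A bin of type~1 has two tail items if $g>\frac13$, and it has at least one by (A) otherwise. So every bin that has a type weighs at least 6.

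(ii)~Suppose that all head items are larger than $\frac16$. A bin that has a type weighs at least 6, unless it has type~1, gap $g>\frac13$, and a single tail item of size at most $\frac16$. Such a bin has $\tau>g-\frac16>\frac16$. By~(\ref{eq:later}) there is at most one such bin.

In both cases $6\,(MM_3(I)-4)\le8\cdot OPT_3(I)$.
\end{proof}

\subsection{A Matching Lower Bound for Max-Min Bounded Space Algorithms}

For $B=1$, the lower bound $\frac43$ is due to Fujiwara et al.~\cite[Theorem~9]{FAY25}. We extend it to every constant $B$ by running our adversary with item sizes modeled on theirs.

\begin{theorem}
\label{thm:lower3}
Let $ALG$ be a deterministic max-min $B$-bounded space algorithm for the 3-cardinality constrained problem, and let $m$ be a positive integer. Then some item sequence $I$ satisfies $OPT_3(I)\ge m$ and
\[
ALG(I)\ge\frac43\cdot OPT_3(I)-5B\sqrt{OPT_3(I)}.
\]
\end{theorem}
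\begin{proof}
Run the adversary with $K=Q=m$ and $t_i=\frac14-\frac{\delta_i}{3}$. The hypothesis of Lemma~\ref{lem:adversary}(b) holds with $j_i=1$, by the cardinality constraint and because $2t_i>\frac12-\delta_i$. By Lemma~\ref{lem:adversary}(a) we may assume a normal suspension. Put $N=H+1+F$. The middle part consists of $F$ items of size $\frac12+\eta$ and $N$ items of size $c=\frac14+\eta$. There are $N$ class~1 items in all. Since $h_i+f_i\ge K$ for every $i$, we have $OPT_3(I)\ge N>m^2$.

(I)~Give each class~1 item its own bin, together with an item of size $c$. With period $i$ associate the $h_i$ class~1 items created in it and $f_i$ of the items of size $\frac12+\eta$, using distinct items for distinct periods. These are at least $K$ items, each of size at most $\frac12+\delta_i$. For $i\ge2$ we have $\delta_i+\eta\le\frac{\delta_{i-1}}3$, so their bins can take the items of block $i-1$, one per bin. Packing the items of block $Q$ alone, we get $OPT_3(I)\le N+m$.

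(II)~$ALG$ has $N$ bins with a class~1 item, and at least $\frac F3-2Bm$ bins with only block items. At most $B+1+F$ class~1 items share a bin with an item of size $c$, each with only one. So at least $H-B$ items of size $c$ lie in further bins, at most three per bin. Therefore
\begin{align*}
ALG(I)&\ge N+\frac{F+H-B}{3}-2Bm\\
&\ge\frac43N-(2m+1)B\ \ge\ \frac43\cdot OPT_3(I)-5Bm.
\end{align*}
Since $m<\sqrt{OPT_3(I)}$, the theorem follows.
\end{proof}

\section{Future Work}

The conjecture of~\cite{FAY25} on $MM_k$ remains open for $k\ge4$, as does the best ratio of max-min algorithms with unbounded space. Our adversary chooses both the sizes of the large items and the length of the input in response to the algorithm. It would be interesting to know whether a max-min bounded space algorithm can beat $\frac{859}{636}$ if it is randomized, or if it is told the number of items in advance.

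\end{document}
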